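# A short proof of the convergence of the one-dimensional Kohonen algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Benaïm, Fort and Pagès on the *a.s.* convergence of the one-dimensional Kohonen algorithm, started from an ordered state, to its unique ordered equilibrium. We assume that the stimuli have a positive log-concave density on $(0,1)$, that the neighborhood function is non-increasing, and that the steps satisfy $\sum\varepsilon_t=+\infty$ and $\sum e^{-\gamma/\varepsilon_t}<+\infty$ for every $\gamma>0$. These assumptions are weaker than the original ones. The coordinatewise upper and lower limits of a path are a subsolution and a supersolution of the equilibrium equation, and a translation argument shows that every subsolution lies below every supersolution. Existence, uniqueness and convergence follow at once. The only external tool is a classical martingale inequality.

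## 1 Introduction

The self-organizing map of T. Kohonen [14] moves a family of weights toward randomly drawn stimuli. In dimension one its study has two parts: the weights first become ordered, and then they converge. This paper concerns the second part.

M. Cottrell and J.C. Fort [8] treated uniform stimuli with two neighbors. C. Bouton and G. Pagès [7], then Fort and Pagès [10], dealt with more general stimuli and neighborhoods, and proved that the equilibria are locally stable under a log-concavity assumption. A. Sadeghi [15] discovered that the mean differential equation is cooperative, and used this to study *a.s.* convergence for non-uniform stimuli. The theorem considered here is due to M. Benaïm, Fort and Pagès [5]; see also the survey [9], and [4] for general cooperative algorithms.

The proof in [5] first locates the spectrum of the Jacobian at every equilibrium, by Gershgorin-type lemmas and a sign analysis of auxiliary second derivatives. Uniqueness comes from the Poincaré–Hopf theorem and a perturbation of the neighborhood function. After checking irreducibility and studying the flow on the boundary of the simplex, the authors apply M. Hirsch's theorems on monotone flows. The Kushner & Clark theorem then carries the conclusion over to the algorithm.

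We replace all of this by two statements about the mean function $h$, each proved directly.

- If $h(y)\le 0\le h(x)$, then $y\le x$.
- Almost surely, $h(\limsup X^t)\le 0\le h(\liminf X^t)$.

Together they give $\limsup X^t\le\liminf X^t$. We never differentiate $h$, and we use no flow, no irreducibility and no topological theorem.

The ingredients have well-known ancestors. Lemma 2 is a finite-difference form of Sadeghi's cooperativity. Lemma 3 is the classical monotone likelihood ratio property of log-concave densities [12]. Log-concavity is also the standard condition for uniqueness in scalar quantization, which is the case without neighbors (Trushkin [16], Kieffer [13]). Translating one configuration until it touches another is the sliding method [6], and the row sums of the Jacobian estimated in [10, 5] are the infinitesimal version of this translation. Working with upper and lower limits is the idea of the fluctuation lemma [11] and of the Barles–Souganidis argument for monotone schemes [2]. Tsitsiklis [17] also exploits monotonicity in stochastic approximation without a differential equation. Our contribution is the comparison principle for the Kohonen mean function, and the way these ideas are put together.

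Section 2 contains the definitions and the statement. Section 3 collects the order properties of the algorithm, Section 4 proves the comparison principle, and Section 5 proves convergence. Section 6 gives two complements which the main theorem does not need.

## 2 Definition and results

### 2.1 Definition of the algorithm

The units are $1,\dots,n$. The neighborhood function $\sigma:\mathbb Z\to[0,1]$ is even, non-increasing on $\mathbb N$, and $\sigma(0)=1$. The stimuli $(\omega^t)_{t\ge1}$ are i.i.d. with a density $f$ on $(0,1)$, and **we set $f=0$ outside $(0,1)$**. The steps $\varepsilon_t$ are deterministic and belong to $(0,1)$. We write

$$F_n^+:=\{0<x_1<\dots<x_n<1\},\qquad K:=\overline{F}{}_n^+=\{0\le x_1\le\dots\le x_n\le1\}.$$

Inequalities between vectors, and upper and lower limits, are understood coordinatewise.

For $x\in K$ and $2\le k\le n$, let $\tilde x_k:=(x_{k-1}+x_k)/2$. The algorithm has two phases.

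(i) COMPETITIVE PHASE. The winning unit for the stimulus $\omega\in\mathbb R$ is

$$J(x,\omega):=1+\operatorname{card}\{k\in\{2,\dots,n\}:\ \tilde x_k<\omega\}.$$

(ii) COOPERATIVE PHASE. With $\sigma_i(x,\omega):=\sigma(i-J(x,\omega))$, the weights are updated by

$$X^{t+1}=X^t-\varepsilon_{t+1}H(X^t,\omega^{t+1}),\qquad H_i(x,\omega):=\sigma_i(x,\omega)\,(x_i-\omega).\tag{1}$$

The initial state $X^0\in K$ is independent of the stimuli. Lemma 1 below shows that $X^t$ stays in $K$.

The unit $J(x,\omega)$ has the weight nearest to $\omega$. If several units share that weight, the last of them wins when $\omega$ is above it, and the first when $\omega$ is below it. Up to null events, (1) is therefore the usual algorithm on $F_n^+$, and its extension [5, formula (9)] on the boundary.

Since the midpoints are ordered, we have for $2\le k\le n$ and $1\le i\le n$

$$J(x,\omega)\ge k\iff\omega>\tilde x_k,\tag{2}$$

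$$\omega>x_i\implies J(x,\omega)\ge i,\qquad\qquad \omega<x_i\implies J(x,\omega)\le i.\tag{3}$$

### 2.2 Previous results and notations

The *mean function* $h:K\to\mathbb R^n$ is

$$h_i(x):=\int_{\mathbb R}\sigma_i(x,\omega)\,(x_i-\omega)\,f(\omega)\,d\omega ,$$

and its zeros are the *equilibria*. Theorem 1 of [5] states that $h$ has a unique zero in $K$, and that $X^t$ converges to it *a.s.*, under the following assumptions.

- The density $f$ is positive and log-concave on $(0,1)$, and either it is strictly log-concave or $f(0_+)+f(1_-)>0$.
- There is an integer $0\le k_0<\frac{n-1}{2}$ such that $\sigma(k_0+1)<\sigma(k_0)$.
- $\sum\varepsilon_t=+\infty$ and $\sum\varepsilon_t^{1+q/2}<+\infty$ for some $q\ge2$. (This condition is given in [5, Theorem 9], on which the proof rests.)

No result of [5] or of the earlier papers on the algorithm is used below.

### 2.3 The main result

Our assumptions are

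$$(\mathcal L)\qquad f\text{ is positive and log-concave on }(0,1),$$

$$(\mathcal S)\qquad \sum_t\varepsilon_t=+\infty\quad\text{and}\quad\sum_t e^{-\gamma/\varepsilon_t}<+\infty\ \text{ for every }\gamma>0 .$$

**Theorem 1.** *Let $\sigma$ be any neighborhood function as in Section 2.1, and assume $(\mathcal L)$ and $(\mathcal S)$. Then $h$ has exactly one zero $x^*$ in $K$. For every initial state $X^0\in K$, $X^t\to x^*$ a.s., and hence in every $L^q$, $q<\infty$.*

Since $e^{-\gamma/\varepsilon}\le C_{\gamma,p}\,\varepsilon^p$ for all $p>0$, the step condition of [5] implies $(\mathcal S)$. So Theorem 1 contains the theorem of [5]. It also covers trapezoidal densities, and the case of $\frac{n-1}{2}$ neighbors on each side ($n$ odd), which is left open in [5, Section 8].

The proof has three steps:

1. we determine how $\sigma_i(x,\omega)$ varies with $x$ (Lemma 2);
2. we deduce the comparison principle (Proposition 1);
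3. we apply it to the upper and lower limits of a path (Proposition 2).

## 3 Order properties of the algorithm

The first lemma is well known. We include the proof for completeness.

**Lemma 1.** *(a) If $x\in K$, $\omega\in[0,1]$ and $\varepsilon\in(0,1)$, then $x':=x-\varepsilon H(x,\omega)\in K$.*

*(b) The function $h$ is continuous on $K$.*

**Proof.** (a) We have $x'_i=\omega+\lambda_i(x_i-\omega)$ with $\lambda_i:=1-\varepsilon\sigma_i(x,\omega)\in(0,1]$, so $x_i'\in[0,1]$. For $i<n$, the inequalities $x_i\le\tilde x_{i+1}\le x_{i+1}$ give

$$x'_{i+1}-x'_i\ \ge\ (\lambda_{i+1}-\lambda_i)(\tilde x_{i+1}-\omega).$$

If $\omega>\tilde x_{i+1}$, the winner is at least $i+1$, so $\lambda_{i+1}\le\lambda_i$. Otherwise it is at most $i$, so $\lambda_{i+1}\ge\lambda_i$. In both cases the product is non-negative.

(b) Unless $\omega$ is one of the midpoints of $x$, the map $J(\cdot,\omega)$ is constant near $x$. Dominated convergence applies. ◇

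**Lemma 2.** *Let $x,y\in K$, $c\ge0$ and $i$ be such that $y_k\le x_k+c$ for every $k$, and $y_i=x_i+c$. Then*

$$\sigma_i(y,\omega+c)\ge\sigma_i(x,\omega)\ \text{ if }\omega<x_i,\qquad\quad\sigma_i(y,\omega+c)\le\sigma_i(x,\omega)\ \text{ if }\omega>x_i .$$

**Proof.** Since $\tilde y_k\le\tilde x_k+c$ for all $k$, we have $J(x,\omega)\le J(y,\omega+c)$. If $\omega<x_i$, then $\omega+c<y_i$, and (3) gives $J(x,\omega)\le J(y,\omega+c)\le i$. If $\omega>x_i$, (3) gives $i\le J(x,\omega)\le J(y,\omega+c)$. It remains to recall that $\sigma(k)$ is non-increasing in $|k|$. ◇

Take $c=0$, multiply by $(x_i-\omega)f(\omega)$ and integrate. This yields the *cooperativity* of the mean field $-h$: for $x,y\in K$,

$$y\le x\ \text{ and }\ y_i=x_i\quad\Longrightarrow\quad h_i(y)\ge h_i(x).\tag{4}$$

## 4 Comparison principle and uniqueness of the equilibrium

**Lemma 3.** *Assume $(\mathcal L)$. For all real $u<v$ and $c>0$, we have $f(u)f(v+c)\le f(u+c)f(v)$.*

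**Proof.** The function $f$, extended by $0$, is log-concave on $\mathbb R$. With $\theta:=\frac{v-u}{v-u+c}\in(0,1)$, this gives

$$f(u+c)\ge f(u)^{\theta}f(v+c)^{1-\theta},\qquad f(v)\ge f(u)^{1-\theta}f(v+c)^{\theta}.$$

Multiply the two inequalities. ◇

**Proposition 1 (comparison principle).** *Assume $(\mathcal L)$. If $x,y\in K$ and $h(y)\le0\le h(x)$, then $y\le x$. In particular, $h$ has at most one zero in $K$.*

**Proof.** First note that $y_n<1$. Otherwise, let $j$ be the smallest index with $y_j=1$. Then $H_j(y,\cdot)\ge0$ on $(0,1)$, and unit $j$ wins for all $\omega<1$ close to $1$. So $h_j(y)>0$, which is excluded.

Suppose that $c:=\max_k(y_k-x_k)>0$, and let $i$ be the **largest** index at which this maximum is attained. Then $0<y_i<1$, so $f(y_i)>0$.

*Step 1 (translation).* Set

$$A(\omega):=\sigma_i(y,\omega+c)\,f(x_i)f(\omega+c),\qquad B(\omega):=\sigma_i(x,\omega)\,f(x_i+c)f(\omega).$$

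Shifting the variable by $c$ in the integral that defines $h_i(y)$, we get

$$f(x_i)\,h_i(y)-f(y_i)\,h_i(x)=\int_{\mathbb R}(x_i-\omega)\big(A(\omega)-B(\omega)\big)\,d\omega .\tag{5}$$

By Lemmas 2 and 3, $A\ge B$ on $(-\infty,x_i)$ and $A\le B$ on $(x_i,+\infty)$. So the integrand in (5) is non-negative. The left-hand side is non-positive by assumption. Hence $A=B$ almost everywhere.

*Step 2 ($A$ vanishes before $B$ does).* Let $\ell\in\{i,\dots,n\}$ be the largest unit with $\sigma(\ell-i)>0$. For $z\in K$, set $b(z):=\tilde z_{\ell+1}$ if $\ell<n$, and $b(z):=1$ if $\ell=n$. We make three observations.

- $B(\omega)>0$ for $x_i<\omega<b(x)$. Indeed, $\omega\in(0,1)$, and $i\le J(x,\omega)\le\ell$ by (2) and (3).
- $A(\omega)=0$ for $\omega>b(y)-c$. Indeed, $J(y,\omega+c)>\ell$ if $\ell<n$, and $f(\omega+c)=0$ if $\ell=n$.
- $x_i\le b(y)-c<b(x)$. The first inequality holds because $b(y)\ge y_i$. The second is clear if $\ell=n$. If $\ell<n$, it follows from $y_\ell\le x_\ell+c$ and $y_{\ell+1}<x_{\ell+1}+c$, the latter because $\ell+1>i$.

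Thus $A=0<B$ on the nonempty interval $\big(b(y)-c,\ b(x)\big)$. This contradicts Step 1, so $y\le x$.

If $x$ and $y$ are two zeros of $h$, we obtain $y\le x\le y$. ◇

## 5 *A.s.* convergence

### 5.1 The martingale part

Set $\tau_t:=\varepsilon_1+\dots+\varepsilon_t$, and write (1) as

$$X^{t+1}=X^t-\varepsilon_{t+1}h(X^t)+M^{t+1}-M^t,\qquad M^t:=\sum_{k=1}^t\varepsilon_k\big(h(X^{k-1})-H(X^{k-1},\omega^k)\big).\tag{6}$$

Each coordinate $M_i$ is a martingale, and $|M_i^t-M_i^{t-1}|\le2\varepsilon_t$.

**Lemma 4.** *Assume $(\mathcal S)$. Almost surely, for every $\eta>0$ there is a $T$ such that*

$$|M_i^t-M_i^s|\le\eta\,(1+\tau_t-\tau_s)\qquad\text{for all }t\ge s\ge T\text{ and all }i.\tag{7}$$

When $\sum\varepsilon_t^2<+\infty$ this is immediate, because $M$ is bounded in $L^2$ and therefore converges *a.s.* The general case is a standard estimate (compare [3, Section 4]). It relies on the maximal form of the Azuma–Hoeffding inequality [1]: if $N$ is a real martingale with $N_0=0$ and $|N_k-N_{k-1}|\le d_k$, where the $d_k$ are constants, then for $\lambda>0$

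$$\mathbb P\Big(\max_{k\le m}|N_k|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2\sum_{k\le m}d_k^2}\Big).$$

**Proof.** Fix $i$. Cut time into the finite nonempty blocks $I_j:=\{t:\ j<\tau_t\le j+1\}$, $j\ge0$. Set

$$e_j:=\max_{t\in I_j}\varepsilon_t,\qquad O_j:=\max_{t\in I_j}\big|M_i^t-M_i^{\min I_j-1}\big| .$$

Since $\sum_{I_j}\varepsilon_t\le2$, we have $\sum_{I_j}\varepsilon_t^2\le2e_j$. Therefore $\mathbb P(O_j\ge\lambda)\le2e^{-\lambda^2/(16e_j)}$, which is summable in $j$ by $(\mathcal S)$. By the Borel–Cantelli lemma, $O_j\to0$ *a.s.*

The time interval $(s,t]$ meets at most $\tau_t-\tau_s+2$ blocks, all with $j>\tau_s-1$. Each contributes at most $2O_j$ to $|M_i^t-M_i^s|$. This gives (7). ◇

### 5.2 Upper and lower limits

Set $\overline x:=\limsup_tX^t$ and $\underline x:=\liminf_tX^t$. Upper and lower limits preserve inequalities, so these two random vectors belong to $K$.

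**Proposition 2.** *Assume $(\mathcal S)$. Almost surely, $h(\overline x)\le0\le h(\underline x)$.*

**Proof.** Fix a path on which the conclusion of Lemma 4 holds, and suppose that $h_i(\overline x)>0$ for some $i$.

*Step 1 (near its upper limit, $X^t_i$ is pushed down).* There are $\delta>0$ and $T$ such that

$$t\ge T\ \text{ and }\ X_i^t>\overline x_i-\delta\quad\Longrightarrow\quad h_i(X^t)\ge\delta .\tag{8}$$

Otherwise there are times $t_p\to\infty$ with $X_i^{t_p}>\overline x_i-1/p$ and $h_i(X^{t_p})<1/p$. A limit point $z\in K$ of $(X^{t_p})$ then satisfies $z\le\overline x$, $z_i=\overline x_i$ and $h_i(z)\le0$. But (4) gives $h_i(z)\ge h_i(\overline x)>0$.

*Step 2 (so it cannot come back there).* By $(\mathcal S)$, $\varepsilon_t\to0$. Increase $T$ so that $\varepsilon_t\le\delta/4$ for $t\ge T$, and so that (7) holds with $\eta=\delta/2$.

Given $t>T$, let $s$ be the smallest integer in $[T,t]$ such that $X_i^k>\overline x_i-\delta$ whenever $s\le k<t$. (The value $s=t$ is allowed.) By (6), (7) and (8),

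$$X_i^t\ \le\ X_i^s+\frac\delta2-\frac\delta2\,(\tau_t-\tau_s).\tag{9}$$

Since $X_i^t\ge0$ and $\tau_t\to+\infty$, (9) rules out $s=T$ when $t$ is large. The minimality of $s$ then gives $X_i^{s-1}\le\overline x_i-\delta$, and $|H_i|\le1$ gives $X_i^s\le\overline x_i-3\delta/4$. By (9), $X_i^t\le\overline x_i-\delta/4$ for all large $t$. This contradicts the definition of $\overline x_i$.

Hence $h(\overline x)\le0$. The proof that $h(\underline x)\ge0$ is the same with the inequalities reversed: by (4), $z\ge\underline x$ and $z_i=\underline x_i$ imply $h_i(z)\le h_i(\underline x)$. ◇

**Proof of Theorem 1.** By Propositions 2 and 1, $\overline x\le\underline x$ *a.s.* So $X^t$ converges *a.s.*, and by Proposition 2 its limit is a zero of $h$. In particular $h$ has a zero in $K$, and by Proposition 1 it has only one. Convergence in $L^q$ follows because $K$ is bounded. ◇

## 6 Two complements

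In this section we assume $(\mathcal L)$, and $x^*$ is the equilibrium given by Theorem 1.

### 6.1 Location of the equilibrium

A condition on $\sigma$ is needed only to separate the components of $x^*$. The "if" part of the next statement is due to Sadeghi [15].

**Proposition 3.** *Let $n\ge2$. Then $x^*\in F_n^+$ if and only if $\sigma(k_0+1)<\sigma(k_0)$ for some integer $0\le k_0\le\frac{n-1}2$.*

**Proof.** Write $x=x^*$. If the condition fails, then $\sigma(k)=1$ for $|k|\le\lceil n/2\rceil$. The units $i=\lfloor n/2\rfloor$ and $i=\lfloor n/2\rfloor+1$ both have $\sigma_i\equiv1$, so both of their weights equal $\mathbb E\,\omega^1$.

Now assume the condition. The beginning of the proof of Proposition 1 gives $x_n<1$, and symmetrically $x_1>0$. So units $1$ and $n$ win with positive probability. Let $E:=\{i<n:\ x_i=x_{i+1}\}$. A unit $k$ that wins with probability zero satisfies $1<k<n$ and $\tilde x_k=\tilde x_{k+1}$, hence belongs to $E$.

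For $i\in E$ we have

$$0=h_{i+1}(x)-h_i(x)=\int\big(\sigma_{i+1}(x,\omega)-\sigma_i(x,\omega)\big)(x_i-\omega)f(\omega)\,d\omega .$$

By (3) the integrand is non-positive, so it vanishes almost everywhere. But $\sigma_{i+1}\ne\sigma_i$ when the winner is $i-k_0$ or $i+k_0+1$. Consequently each of these two integers, if it lies in $\{1,\dots,n\}$, belongs to $E$.

Suppose $E\neq\emptyset$ and take $i=\max E$. Then $i+k_0+1>n$, so $i-k_0\ge n-2k_0\ge1$ and $i-k_0\in E$. Applying the same rule to $i-k_0$ gives $i+1\in E$, a contradiction. ◇

### 6.2 Weak convergence of the invariant distributions

With a constant step $\varepsilon$, (1) is a Markov chain on the compact set $K$. It is Feller by the argument of Lemma 1(b), so it has invariant distributions. The comparison principle also gives their limit, obtained in [5, Theorem 8(b)] under the assumptions on $f$ and $\sigma$ recalled in Section 2.2.

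**Theorem 2.** *Assume $(\mathcal L)$. For each $\varepsilon\in(0,1)$, let $\nu^\varepsilon$ be an invariant distribution on $K$ of the algorithm with constant step $\varepsilon$. Then $\nu^\varepsilon\to\delta_{x^*}$ weakly on $K$ as $\varepsilon\to0$.*

**Proof.** By compactness it suffices to identify an arbitrary weak limit point $\nu$. For $\varphi\in C^2(\mathbb R)$, invariance and Taylor's formula give $\big|\int\varphi'(x_i)h_i(x)\,\nu^\varepsilon(dx)\big|\le\frac\varepsilon2\max_{[0,1]}|\varphi''|$. Hence

$$\int\varphi'(x_i)\,h_i(x)\,\nu(dx)=0.\tag{10}$$

Let $\overline z,\underline z\in K$ be the coordinatewise maximum and minimum of $\operatorname{supp}\nu$. Suppose that $h_i(\overline z)>0$. By (4), $h_i>0$ on $\operatorname{supp}\nu\cap\{x_i=\overline z_i\}$. By compactness, $h_i>0$ on $\operatorname{supp}\nu\cap\{x_i>\overline z_i-\delta\}$ for some $\delta>0$. This set has positive $\nu$-measure, so (10) fails for $\varphi(u)=\max(u-\overline z_i+\delta,0)^3$.

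Thus $h(\overline z)\le0$, and likewise $h(\underline z)\ge0$. Proposition 1 gives $\overline z=\underline z$, and this point is a zero of $h$. So $\nu=\delta_{x^*}$. ◇

## 7 Conclusion about the Kohonen algorithm

Once the weights are ordered, the convergence of the one-dimensional algorithm rests on the identity (5). The monotonicity of $\sigma$ and the log-concavity of $f$ give its integrand a sign. Choosing the last contact index makes the integral strictly positive, which takes the place of both irreducibility and strict log-concavity.

The argument assumes an ordered initial state, so it says nothing about the self-organization phase. It does not give the spectral information on $\nabla h(x^*)$ obtained in [10, 5], which the convergence theorem turns out not to require. Finally, Lemma 2 depends on the order of the real line, and we make no claim for multidimensional stimuli.
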